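# Predicting nearly as well as the best pruning of an arbitrary decision dag in time nearly linear in the instance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized on-line algorithm that competes with the best pruning of an arbitrary acyclic decision graph. Suppose the graph has $n$ nodes and $N$ prunings, and there are $T$ trials. After polynomial-time preprocessing, a trial whose instance is a path $P$ takes expected time $|P|\,\mathrm{polylog}(nT)$. For the square loss and the relative-entropy loss, on every sequence fixed in advance, the expected loss exceeds that of the best pruning by at most $(\ln N)\,\mathrm{polylog}(nT)$. For $T\ge\log_2N$ this is optimal on every graph, up to the polylogarithmic factor. For convex Lipschitz losses, the same method comes within $\sqrt{T\ln N}\,\mathrm{polylog}(nT)$ of the best convex combination of prunings.

## 1. Introduction

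A decision tree can have exponentially many prunings, yet it is cheap to predict nearly as well as the best of them. The algorithm of Helmbold and Schapire [10], which builds on context tree weighting [24], has two attractive properties. It has the loss bound of an algorithm that keeps one weight per pruning. Also, its time per trial is proportional to the length of the current path, however large the tree is.

Takimoto and Warmuth [23] studied how far these properties extend to directed acyclic graphs (dags). Here an instance is a path from the source to the sink, and a pruning is a set of edges that meets every such path exactly once. For series–parallel dags they obtained both properties. For planar dags they kept the loss bound, with time per trial proportional to the size of the whole graph. They left the case of arbitrary dags open.

Their method sums the weights of all prunings, and for arbitrary dags this is a real obstacle. Prunings correspond to the ideals of a partial order. Counting ideals is #P-complete [20], and counting them approximately is equivalent to the problem #BIS [7] (see [18] for a recent subexponential algorithm).

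In this paper we show that both properties nevertheless hold for every dag, up to polylogarithmic factors. Let the dag have $n$ nodes and $N$ prunings, and let $T$ be the number of trials. For the square loss and the relative-entropy loss, our algorithm has expected additional loss
$$O(\ln N\cdot\log^{12}(nT))$$
over the best pruning. It spends expected time $O(|P|\log^6(nT))$ on a path $P$. The time bound holds for each trial and is not amortized. The graph is examined only once, in polynomial time, in order to number its nodes.

The guarantee is weaker than exact simulation in some respects. The sequence must not depend on the random choices of the algorithm, and the loss bound corresponds to uniform initial weights. We have not tried to optimize the exponents.

We now sketch the method. The prediction of a pruning is a linear function of the indicator vector of its ideal. In each trial we rewrite this function by replacing every edge of the path with a short *route* of auxiliary edges, called *features*. We then run a multiplicative update on the features. For this to work, each pruning must cut few features, and those it cuts must be lightly used. Moreover, no feature may serve many edges of the same path, since their contributions would add up and the loss bound depends on the square of the sum. Our main construction finds such routes on-line, in polylogarithmic time per edge.

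Another approach that works on the current path alone is the specialist framework of Freund et al. [8] (see also [19]). Its loss bounds grow polynomially with the number of edges in the pruning, which can be much larger than $\ln N$. For example, two layers of $w$ nodes can be joined by $w^2$ edges, while $\ln N=O(w)$. General methods such as following the perturbed leader [12] and Component Hedge [17] solve an optimization problem over the whole graph in each trial. We know of no earlier algorithm for arbitrary dags that achieves both of our bounds.

Several ingredients come from earlier work. Herbster et al. [11] predict on a graph by ordering its nodes and placing a binary tree above them. Routing through an auxiliary graph that respects all cuts is in the spirit of Räcke [21]. Averaging distributions along edges and measuring progress by entropy comes from the cut-matching game [13,14]. We keep the distributions sparse by restarts and truncation, as in local graph partitioning [1,22], and by coordinated sampling [3]. The weight update is a form of unnormalized EG [15], analyzed as in [4], with clipping handled in the manner of [5]. The final cascade of learners is a form of on-line gradient boosting [2].

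Section 2 gives the model, and Section 3 turns it into a linear problem. Section 4 recalls the bounds of the direct algorithm and gives a lower bound. Section 5 describes a data structure that routes some of the edges. Section 6 combines copies of it to route all of them. Section 7 gives the prediction algorithms.

## 2. On-line pruning of a decision dag

A *decision dag* $G$ has $n\ge3$ nodes, including a source $\mathtt s$ and a sink $\mathtt t$. Every node lies on an $\mathtt s$–$\mathtt t$ path. A *pruning* is a set $R$ of edges that has exactly one edge $e_{R\cap P}$ in common with each $\mathtt s$–$\mathtt t$ path $P$. We write $N$ for the number of prunings.

In trial $t=1,\dots,T$ the algorithm $A$ receives an $\mathtt s$–$\mathtt t$ path $P_t$ and a prediction $\xi_t(e)\in[0,1]$ for each $e\in P_t$. It predicts $\hat y_t\in[0,1]$, observes $y_t\in[0,1]$, and incurs the loss $L(y_t,\hat y_t)$. Our main examples are the square loss $(y-\hat y)^2$ and the relative-entropy loss $y\ln\frac y{\hat y}+(1-y)\ln\frac{1-y}{1-\hat y}$.

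Let $S$ be the sequence of paths, edge predictions and outcomes. The losses of the algorithm, of a pruning $R$, and of a probability vector $\boldsymbol u$ over prunings are
$$L_A(S)=\sum_tL(y_t,\hat y_t),\qquad L_R(S)=\sum_tL(y_t,\xi_t(e_{R\cap P_t})),$$
$$L_{\boldsymbol u}(S)=\sum_tL\Big(y_t,\sum_Ru_R\,\xi_t(e_{R\cap P_t})\Big).$$

The sequence $S$ is arbitrary but fixed in advance. Expectations are over the random choices of the algorithm. We assume that $T$ is known, and return to this point after Theorem 10. An arithmetic operation, an evaluation of the derivative of the loss, and a uniform random number each take unit time.

## 3. A linear problem for an arbitrary dag

An *ideal* is a set of nodes that contains $\mathtt s$, omits $\mathtt t$, and contains all predecessors of its members. The *width* $w$ of $G$ is the largest size of an antichain of inner nodes, that is, of a set of inner nodes no two of which lie on a common path.

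If $\chi$ is the indicator function of an ideal and $e=(u,v)$ is an edge, we put $\chi(e)=\chi(u)-\chi(v)$. Given a numbering $1,\dots,n$ of the nodes, a *switch* is an index $i$ with $\chi(i)\ne\chi(i+1)$.

**Proposition 1.** *Prunings correspond one-to-one to ideals, in such a way that $\chi(e)=1$ for $e\in R$ and $\chi(e)=0$ for $e\notin R$. We have $2^w\le N\le n^w$. A numbering that ends with $\mathtt t$, and in which every ideal has at most $2w$ switches, can be found in polynomial time.*

**Proof.** Let $R$ be a pruning and $v$ a node. All $\mathtt s$–$v$ paths contain the same number of edges of $R$, either 0 or 1, because they can all be extended by one fixed $v$–$\mathtt t$ path. The nodes for which this number is 0 form an ideal with the stated property. Conversely, every $\mathtt s$–$\mathtt t$ path leaves an ideal exactly once, so the edges leaving it form a pruning. The two constructions are inverse to each other.

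Distinct subsets of an antichain generate distinct ideals, so $N\ge2^w$. By Dilworth's theorem [6] the inner nodes can be partitioned into $w$ chains, and such a partition can be found by bipartite matching [9]. An ideal meets each chain in a prefix, so $N\le n^w$. List $\mathtt s$, then the chains one after another, and then $\mathtt t$. Every ideal is a union of at most $w$ intervals of this list. □

Fix this numbering, and let $k(R)$ be the number of switches of the ideal of $R$. Thus $1\le k(R)\le2w$. Let $\bar n$ be the least power of two with $\bar n\ge n$, and put $\chi(i)=0$ for $n<i\le\bar n$. This adds no switch. Throughout the paper,
$$\lambda=\lceil\log_2(2\bar nT)\rceil .$$

By Proposition 1, any numbers $\delta(e)$ on the edges of a path $P$ satisfy
$$\delta(e_{R\cap P})=\sum_{e\in P}\delta(e)\chi(e).\tag{1}$$
This is the linear function that we will rewrite.

The *dyadic intervals* are obtained from $\{1,\dots,\bar n\}$ by repeated halving. For a dyadic interval $Z$ we put $\chi(Z)=\chi(\min Z)$. We call $Z$ *mixed* if $\chi$ is not constant on it. A mixed interval contains both sides of a switch, so
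$$\text{there are at most }k(R)\lambda\text{ mixed intervals.}\tag{2}$$

## 4. Inefficient direct algorithm

The direct algorithm treats each pruning as an expert. With uniform initial weights, the weighted average algorithm [16] has loss at most $\min_RL_R(S)+O(\ln N)$ for both of our main loss functions. It keeps $N$ weights. Since $\ln N\le w\ln n$, the following standard argument shows that its bound is nearly optimal on every dag.

**Proposition 2.** *Let $T\ge w$. For every dag of width $w$ and every algorithm $A$, there is a sequence $S$ with $\min_RL_R(S)=0$ and $\mathbf E\,L_A(S)\ge w/4$ for the square loss. For the relative-entropy loss the same holds with $w\ln2$.*

**Proof.** Let $v_1,\dots,v_w$ be an antichain. In trial $t\le w$, present a path through $v_t$ whose edges predict 0 before $v_t$ and 1 after it. Let $y_t$ be a fair random bit. The ideal generated by $\mathtt s$ and $\{v_t:y_t=1\}$ predicts all these outcomes correctly. Any algorithm has expected loss at least $1/4$, respectively $\ln2$, in each of these trials. In later trials let all edge predictions and outcomes be 0. Some choice of the bits gives the required sequence. □

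## 5. Routing the edges of an instance

In this section we describe a data structure called a *filter*. In trial $t$ it receives a set $E_t\subseteq P_t$, ordered along the path. It declares each edge of $E_t$ to be *served*, *missed* or *rejected*, and it gives a route for each served edge. Afterwards it receives a weight $a_t\in[1/T,1]$. Throughout this section the sequence $(E_t,a_t)$ is fixed. The parameters are
$$\gamma=\frac1{200\lambda},\qquad B=800\lambda .$$

The filter maintains a partition of $\{1,\dots,\bar n\}$ into dyadic intervals, called *cells*. An edge *touches* a cell if it has an endpoint in it. When a cell $U$ is created, it receives

- a counter, initially 0;
- an independent *threshold* $\theta_U$, uniform in $(0,1]$;
- a vector $\nu_U$ indexed by past and present cells, initially the unit vector $\mathbf 1_U$.

The filter works as shown in Fig. 1.

```
Start with the single cell {1, ..., n̄}
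For each trial t = 1, ..., T
    Receive E_t
    Reject each edge that touches some cell without being
        the first or the last edge of E_t that touches it
    Serve each remaining edge that has both ends in one cell
    For each other remaining edge (a link), with end cells U and U'
        if some Z has ν_U(Z) ≥ θ_Z and ν_U'(Z) ≥ θ_Z, then
            serve the link through the first such Z (its hub)
        else the link is missed
    Receive a_t
    Update the vectors of all cells that have a link, by (3)
    Add a_t to the counter of each cell touched by E_t
    Replace each cell that has more than one element and
        a counter of at least B by its two halves
```

Fig. 1. The filter.

Let $d_U$ be the number of links at the cell $U$ in the current trial. The rejection rule ensures that $d_U\le2$. The vectors are updated simultaneously by
$$\nu_U(Z)\leftarrow\max\Big\{0,\ \Big(1-\frac{a_td_U}2\Big)\nu_U(Z)+\frac{a_t}2\sum_{e}\Big[(1-\gamma)\frac{\nu_U(Z)+\nu_{U'}(Z)}2+\gamma\big(\mathbf 1_U(Z)-\theta_Z\big)\Big]\Big\}.\tag{3}$$
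Here $e$ ranges over the links at $U$, and $U'$ is the other cell of $e$.

The cells, the counters, the rejected edges and the links do not depend on the thresholds. The splitting rule implies that
$$\text{the trials that touch a given non-singleton cell have total weight at most }B+1.\tag{4}$$

Next we define the routes. The filter has two kinds of features. A *tree feature* is a pair $(Z,Z')$ in which the dyadic interval $Z$ is a half of $Z'$. A *hub feature* is a pair $(U,Z)$ of a cell and a hub. Features of different kinds are regarded as distinct. The value of a feature $f=(Z,Z')$ is $\chi(f)=\chi(Z)-\chi(Z')$.

Let $e=(u,v)$ be a link with $u\in U$, $v\in U'$ and hub $Z$. Then
$$\chi(e)=[\chi(u)-\chi(U)]+[\chi(U)-\chi(Z)]-[\chi(U')-\chi(Z)]-[\chi(v)-\chi(U')].$$
The two middle brackets are values of hub features. The first bracket is the sum of the values of the tree features leading from $\{u\}$ up to $U$, and the last is similar. If $u$ and $v$ lie in the same cell, we omit the middle brackets and cancel common terms.

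In both cases we obtain an identity
$$\chi(e)=\sum_fc_{e,f}\,\chi(f),\qquad c_{e,f}\in\{-1,0,1\},\tag{5}$$
which holds for every $\chi$ and has at most $2\lambda+2$ nonzero coefficients. This is the *route* of $e$. We say that $e$ *uses* $f$ if $c_{e,f}\ne0$. In one trial, all edges that use a given feature touch the same cell. Hence **a feature is used by at most two edges per trial**.

For the analysis we define probability vectors $\mu_U$ that do not depend on the thresholds. Initially $\mu_U=\mathbf 1_U$. For a link $e$ between $U$ and $U'$, let $m_e=(\mu_U+\mu_{U'})/2$. The update is
$$\mu_U\leftarrow\Big(1-\frac{a_td_U}2\Big)\mu_U+\frac{a_t}2\sum_e\big[(1-\gamma)m_e+\gamma\mathbf 1_U\big].\tag{6}$$
A cell that has been split keeps its last vector. We first show that $\nu_U$ is a sparse approximation of $\mu_U$.

**Lemma 3.** *At all times $\mu_U(Z)-\theta_Z\le\nu_U(Z)\le\mu_U(Z)$. The filter takes expected time $O(|E_t|\lambda^2)$ in trial $t$.*

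**Proof.** Both inequalities follow by induction from (3) and (6). For the lower bound, put $\tau=a_td_U/2\le1$. The error after the update is at most
$$\big((1-\tau)+\tau(1-\gamma)+\tau\gamma\big)\theta_Z=\theta_Z.$$

We now bound the number of nonzero entries of $\nu_U$ at a fixed time. Number the updates of $U$ so far by $j=1,\dots,s$. Let $\tau_j\in[1/(2T),1]$ be the value of $\tau$ in update $j$, and let $\pi_j$ be the average of the vectors $m_e$ used in it. For $Z\ne U$, update $j$ replaces $\nu_U(Z)$ by at most
$$\max\{0,\ \nu_U(Z)+\tau_j(\pi_j(Z)-\gamma\theta_Z)\}.$$
Suppose $\nu_U(Z)>0$ after update $s$. Summing from the last time this entry was zero, we find an $i$ with
$$\sum_{j=i}^s\tau_j\pi_j(Z)>\gamma\theta_Z\sum_{j=i}^s\tau_j .$$

The suffix sums of the $\tau_j$ lie in $[1/(2T),T]$, which is covered by $2\lambda$ ranges of the form $[x,2x)$. For each range that occurs, take the longest suffix whose sum lies in it. Let $\bar\pi$ be the $\tau_j$-weighted average of the $\pi_j$ over that suffix. The last inequality implies that $\theta_Z<2\bar\pi(Z)/\gamma$ for one of these vectors. They are probability vectors that do not depend on the thresholds. So the expected number of nonzero entries is at most $1+4\lambda/\gamma=O(\lambda^2)$.

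Store each $\nu_U$ as a sorted list of its nonzero entries. Finding a hub and applying (3) take time linear in the lengths of the lists involved. The cell of a node is found in time $O(\lambda)$ in the binary tree of past and present cells. □

Next we show that a constant fraction of the weight is not missed. Let $W=\sum_ta_t|E_t|$. The weight of an edge of $E_t$ is $a_t$, and occurrences of an edge in different trials are counted separately.

**Lemma 4.** *The expected total weight of the missed edges is at most $\frac78W$.*

**Proof.** Let $H$ denote entropy in nats, and let $\Phi=\sum_UH(\mu_U)$, summed over past and present cells. Each term is at most $\ln(2\bar n)\le\lambda$. The counters sum to at most $2W$, so there are at most $2W/B$ splits. The initial cell never has a link and has entropy 0. Therefore $\Phi\le4\lambda W/B$ at the end.

For a link $e$ between $U$ and $U'$, let $\Delta_e$ be the total variation distance between $\mu_U$ and $\mu_{U'}$ before the update. By Pinsker's inequality,
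$$H(m_e)-\tfrac12H(\mu_U)-\tfrac12H(\mu_{U'})\ge\Delta_e^2/2 .$$
By (6) and the concavity of entropy, trial $t$ changes $\Phi$ by at least
$$\frac{a_t}2\sum_e\big[2(1-\gamma)H(m_e)-H(\mu_U)-H(\mu_{U'})\big]\ge a_t\sum_e(\Delta_e^2/2-\gamma\lambda).$$
Summing over the trials gives
$$\sum_t\sum_ea_t\Delta_e^2/2\le\gamma\lambda W+4\lambda W/B=W/100 .$$
So the links with $\Delta_e>1/2$ have total weight at most $0.08W$.

By Lemma 3, a link is served whenever some $Z$ has $2\theta_Z\le\min\{\mu_U(Z),\mu_{U'}(Z)\}$. These minima sum to $1-\Delta_e$, and the thresholds are independent. Hence a link with $\Delta_e\le1/2$ is missed with probability at most $\exp(-1/4)<0.78$. Since $0.08+0.78<7/8$, the lemma follows. □

Now fix a pruning $R$ with indicator $\chi$. Write $k=k(R)$ and $e_t^*=e_{R\cap P_t}$. A feature $f$ is *active* if it is used in some trial and $\chi(f)\ne0$. Define
$$W^*=\sum_{t:\,e_t^*\in E_t}a_t,\qquad C=\sum_{f\text{ active}}\Big(1+\sum_{t:\,f\text{ is used in trial }t}a_t\Big).$$

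**Lemma 5.** (a) *The trials in which $e_t^*$ is rejected have total weight at most $(B+1)k\lambda$.*

(b) $\mathbf E\,C=O(\lambda W^*+k\lambda^3)$.

**Proof.** (a) If $e_t^*$ is rejected, some cell is touched both by an earlier edge and by a later edge of $P_t$. The earlier edge has both ends in the ideal, and the later edge has both ends outside it. So the cell is mixed, and the claim follows from (2) and (4).

(b) If a tree feature $(Z,Z')$ is active, then $Z'$ is mixed. So there are at most $2k\lambda$ active tree features. Whenever one of them is used, the trial touches a cell containing $Z'$. There are at most $\lambda$ such cells, and none is a singleton. By (4), the tree features contribute at most $2k\lambda(1+\lambda(B+1))=O(k\lambda^3)$ to $C$.

We turn to the hub features. Call a link between $U$ and $U'$ *crossing* if $\chi(U)\ne\chi(U')$, and let $Y$ be the total weight of the crossing links. A crossing link either is $e_t^*$ or touches a mixed cell. A cell has at most two links per trial, so (2) and (4) give
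$$Y\le W^*+2(B+1)k\lambda .\tag{7}$$

Say that $Z$ is *wrong for* $U$ if $\chi(Z)\neq\chi(U)$. Let $b_U$ be the mass that $\mu_U$ gives to the cells that are wrong for $U$. For a link $e$ between $U$ and $U'$, define two quantities before the update. The first is $b_e=b_U+b_{U'}$. The second, $x_e$, is the mass of $m_e$ that is wrong for $U$ plus the mass of $m_e$ that is wrong for $U'$. If $e$ is crossing, then $x_e=1$. Otherwise $x_e=b_e$. With $Q=\sum_t\sum_ea_tb_e$ we therefore have
$$\sum_t\sum_ea_tx_e\le Q+Y.\tag{8}$$

By (6), trial $t$ changes $\sum_Ub_U$ by $\frac{a_t}2\sum_e[(1-\gamma)x_e-b_e]$. This sum over past and present cells starts at 0, is not changed by splits, and is never negative. Thus $(1-\gamma)(Q+Y)\ge Q$, and so
$$Q\le Y/\gamma .\tag{9}$$

By Lemma 3, the hub feature $(U,Z)$ can be used only at a time when $\theta_Z\le\mu_U(Z)$. So the expected number of active hub features used by a link $e$ is at most $b_e$. The inner sums in $C$ for the hub features thus have total expectation at most $Q$.

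It remains to count the active hub features. The probability that $(U,Z)$ is ever used is at most the largest value taken by $\mu_U(Z)$. If $Z$ is wrong for $U$, then $Z\ne U$, so by (6) this value is at most $\sum_t\frac{a_t}2\sum_{e\text{ at }U}m_e(Z)$. Summing over $U$ and $Z$ and applying (8), the expected number of active hub features is at most $(Q+Y)/2$. The claim now follows from (7) and (9). □

## 6. An efficient encoding of the instances

Missed and rejected edges are treated differently. A missed edge goes to another filter with the same weight. By Lemma 4, almost nothing is left after $O(\lambda)$ filters. Rejected edges can be numerous, but by Lemma 5(a) those that belong to $R$ have small total weight, whatever the input was. So we can afford to double their weight and try again.

The resulting structure is called the *encoder*. In trial $t$ it receives $P_t$ and numbers $\delta_t(e)\in[-1,1]$ for $e\in P_t$. It outputs a sparse vector $X_t$ indexed by features. Afterwards it receives a *scale* $\sigma_t$ that satisfies
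$$0\le\sigma_t\le2T,\qquad\sigma_t|\delta_t(e)|\le1\quad\text{for all }e\in P_t.\tag{10}$$

The *class* of $e\in P_t$ is the largest $c\in\{0,\dots,2\lambda\}$ with $|\delta_t(e)|\le2^{-c}$. Put $a_{t,c}=\min\{1,\ \sigma_t^24^{-c}+1/T\}$. Every edge of class $c$ satisfies
$$\sigma_t^2\delta_t(e)^2\le a_{t,c}\le4\sigma_t^2\delta_t(e)^2+2/T.\tag{11}$$
For $c<2\lambda$ the upper bound holds because $2^{-c}<2|\delta_t(e)|$. For $c=2\lambda$ it holds because $\sigma_t^24^{-c}\le1/T$.

Each class has *levels* $i=0,\dots,\lambda$, and each level is a sequence of $6\lambda$ filters. Every filter has its own thresholds and its own features. Edges move through their class as follows.

1. All edges of the class enter the first filter of level 0.
2. The edges missed by a filter enter the next filter of the same level.
3. The edges rejected by any filter of a level, together with those missed by its last filter, enter the first filter of the next level.
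4. An edge $e$ that leaves level $\lambda$ unserved is routed by a single *direct feature*, namely $e$ itself, with value $\chi(e)$.

Every edge of $P_t$ now has a route (5), and the encoder outputs
$$X_{t,f}=\sum_{e\in P_t}\delta_t(e)\,c_{e,f}.$$
None of this requires $\sigma_t$. When $\sigma_t$ arrives, the filters of class $c$ and level $i$ receive the weight $\min\{1,2^ia_{t,c}\}$.

**Theorem 6.** *Fix an input sequence that satisfies* (10). *The encoder takes expected time $O(|P_t|\lambda^4)$ in trial $t$. It uses at most $(2\lambda+2)|P_t|$ features in that trial, and $\sigma_t|X_{t,f}|\le2$. For every pruning $R$,*
$$\sum_fX_{t,f}\,\chi(f)=\delta_t(e_{R\cap P_t})\tag{12}$$
*and*
$$\mathbf E\sum_{f\text{ active}}\Big(1+\sum_t\sigma_t^2X_{t,f}^2\Big)=O\big(\lambda^2V(R)+\lambda^7k(R)\big),\tag{13}$$
*where $V(R)=\sum_t\sigma_t^2\delta_t(e_{R\cap P_t})^2$.*

**Proof.** The whole input sequence of a filter is determined by the thresholds of the filters that precede it. So we may condition on those thresholds and apply Lemmas 3–5.

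An edge visits $O(\lambda^2)$ filters, and a filter that receives no edge does no work. The time bound follows from Lemma 3. Equation (12) follows from (1) and (5).

A feature is used by at most two edges per trial, so $\sigma_t|X_{t,f}|\le2$. By (11), if $f$ belongs to a filter, then $\sigma_t^2X_{t,f}^2$ is at most four times the weight given to that filter. Hence each filter contributes at most $4C$ to the sum in (13), with $C$ as in Lemma 5.

First consider level 0. The edge $e_t^*$ belongs to just one class. By (11), the values $W^*$ of all filters of level 0, over all classes, sum to at most $6\lambda(4V(R)+2)$. There are $O(\lambda^2)$ such filters. By Lemma 5(b), they contribute $O(\lambda^2V(R)+k\lambda^5)$ in expectation.

Next fix a class and a level $i$, and use the weights of that level. The total weight entering the level is at most $nT$. By Lemma 4, the expected weight missed by its last filter is at most $(7/8)^{6\lambda}nT\le1$. Together with Lemma 5(a), this shows that the trials in which $e_t^*$ leaves the level unserved have expected total weight at most
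$$6\lambda(B+1)k\lambda+1=O(k\lambda^3).\tag{14}$$
Weights at most double from one level to the next. So every filter above level 0 has $\mathbf E\,W^*=O(k\lambda^3)$, and it contributes $O(k\lambda^4)$ by Lemma 5(b). There are $O(\lambda^3)$ filters, which gives $O(k\lambda^7)$.

Finally, an active direct feature is an edge of $R$. It is used only in trials where it equals $e_t^*$ and leaves level $\lambda$ unserved. All weights at that level equal 1. By (14), summed over the classes, the expected number of such trials is $O(k\lambda^4)$. Each of them adds at most 2 to the sum in (13). □

## 7. Efficient prediction algorithms

We first describe a learner, called a *stage*, that corrects a given prediction. In trial $t$ it receives $P_t$, a base prediction $q_t$, corrections $\delta_t(e)\in[-1,1]$, and a closed interval $J_t\subseteq[0,1]$ that contains all the values $q_t+\delta_t(e)$. It predicts $q_t'\in J_t$. It then receives $y_t$ and a scale $\sigma_t$ that satisfies (10). We assume that $L(y_t,\cdot)$ is convex and that
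$$|L'(y_t,z)|\le2\sigma_t\quad\text{for all }z\in J_t,\tag{15}$$
where $L'$ is a derivative or subgradient in the second argument.

A stage has a parameter $\kappa\in(0,1]$ and its own encoder. Let $\eta=\kappa/8$ and $M=(2\lambda+2)nT$. At most $M$ features are ever used. Each of them has two weights $\omega_f^+$ and $\omega_f^-$, both set to $1/M$ when it first appears. The stage is shown in Fig. 2.

```
For each trial t = 1, ..., T
    Give P_t and δ_t to the encoder and obtain X_t
    Compute p_t = q_t + Σ_f (ω_f⁺ − ω_f⁻) X_{t,f}
    Predict the point q'_t of J_t that is nearest to p_t
    Receive y_t and σ_t
    Set g_t = L'(y_t, q'_t), and reset g_t = 0 if g_t (p_t − q'_t) < 0
    For each feature f used in this trial
        multiply ω_f⁺ by 1 − η g_t X_{t,f}
        multiply ω_f⁻ by 1 + η g_t X_{t,f}
    Give the scale κσ_t to the encoder
```

Fig. 2. A stage.

With the weights stored in a balanced search tree, a stage takes expected time $O(|P_t|\lambda^4)$ in trial $t$.

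**Lemma 7.** *There is a constant $c_0\ge1$ such that, for every fixed input sequence satisfying the conditions above and every probability vector $\boldsymbol u$,*
$$\mathbf E\sum_tL(y_t,q_t')\le\sum_tL(y_t,z_t)+c_0\sum_Ru_R\Big(\kappa\lambda^3V(R)+\frac{\lambda^8k(R)}\kappa\Big).$$
*Here $z_t=q_t+\sum_Ru_R\,\delta_t(e_{R\cap P_t})$ and $V(R)=\sum_t\sigma_t^2\delta_t(e_{R\cap P_t})^2$.*

**Proof.** We first show that
$$L(y_t,q_t')-L(y_t,z_t)\le g_t(p_t-z_t).\tag{16}$$
By convexity, the left side is at most $L'(y_t,q_t')(q_t'-z_t)$. If $g_t$ was not reset, this is at most $g_t(p_t-z_t)$. If it was reset, then $p_t\notin J_t$. Since $z_t\in J_t$, the number $q_t'-z_t$ is then zero or has the sign of $p_t-q_t'$, so the left side is at most 0.

The right side of (16) is affine in $\boldsymbol u$. It therefore suffices to bound its sum for a single pruning $R$.

Put $h_{t,f}=\eta g_tX_{t,f}$. By (15) and Theorem 6,
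$$|h_{t,f}|\le\kappa\sigma_t|X_{t,f}|/4\le1/2,$$
so all weights stay positive. Let $\omega^\pm_{t,f}$ be the weights at the start of trial $t$. The updates telescope to
$$\sum_th_{t,f}(\omega^+_{t,f}-\omega^-_{t,f})=\frac2M-\omega^+_{T+1,f}-\omega^-_{T+1,f}.$$
Since $x\ge\ln x$, and $\ln(1+h)\ge h-h^2$ for $|h|\le1/2$, we also have
$$\omega^\pm_{T+1,f}\ge-\ln M\mp\sum_th_{t,f}-\sum_th_{t,f}^2 .$$
If $\chi(f)\ne0$, apply this to the weight whose sign is that of $\chi(f)$. Bound the remaining final weights below by 0. In every case,
$$\sum_th_{t,f}\big(\omega^+_{t,f}-\omega^-_{t,f}-\chi(f)\big)\le\frac2M+|\chi(f)|\Big(\ln M+\sum_th_{t,f}^2\Big).$$
Summing over the features that are ever used and applying (12), we get
$$\eta\sum_tg_t(p_t-z_t)\le2+\sum_{f\text{ active}}\Big(\ln M+\sum_t\kappa^2\sigma_t^2X_{t,f}^2\Big).$$
We have $\ln M=O(\lambda)$. By (13) with the scales $\kappa\sigma_t$, the right side has expectation $O(\kappa^2\lambda^3V(R)+\lambda^8k(R))$. Dividing by $\eta$ completes the proof. □

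A single stage suffices for competing with convex combinations of prunings.

**Theorem 8.** *Let $L(y,\cdot)$ be convex, with $|L'|\le2$ on $[0,1]$. For every decision dag there is a randomized algorithm $A$ that, after polynomial-time preprocessing, takes expected time $O(|P_t|\lambda^4)$ in trial $t$. For every sequence $S$ of length $T$ fixed in advance,*
$$\mathbf E\,L_A(S)\le\min_{\boldsymbol u}L_{\boldsymbol u}(S)+O\big(\lambda^{11/2}\sqrt{T\ln N}\big).$$

**Proof.** Run one stage with $q_t=0$, $\delta_t=\xi_t$, $J_t=[0,1]$, $\sigma_t=1$ and $\kappa=\min\{1,\sqrt{w\lambda^5/T}\}$. Then $V(R)\le T$ and $k(R)\le2w$. If $T\ge w\lambda^5$, Lemma 7 bounds the additional loss by $O(\lambda^{11/2}\sqrt{wT})$. Otherwise the trivial bound $2T$ is at most $2\lambda^{5/2}\sqrt{wT}$. Finally, $w\le\log_2N$ by Proposition 1. □

To remove the factor $\sqrt T$, we want the curvature of the loss to pay for the term $V(R)$. This requires measuring the corrections from a good prediction. A stage cannot use its own prediction for this, because the input of its encoder would then depend on its own thresholds. We therefore use several stages, each of which corrects the one before it. The next lemma supplies their inputs.

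**Lemma 9.** *Let $\beta=1/2$ for the square loss and $\beta=1/(10\lambda)$ for the relative-entropy loss. In each case there are an interval $J$ containing $1/2$, closed intervals $J(q)\subseteq J\subseteq[0,1]$, and functions $\delta=\delta(q,\xi)\in[-1,1]$ and $\sigma=\sigma(y,q)$ with the following properties. For all $q\in J$ and $\xi,y\in[0,1]$, we have $q+\delta\in J(q)$, $0\le\sigma\le2T$, $\sigma|\delta|\le1$, and $|L'(y,\cdot)|\le2\sigma$ on $J(q)$. Moreover,*
$$L(y,q+\delta)+\sigma^2\delta^2\le(1-\beta)L(y,q)+\beta\big(L(y,\xi)+1/T\big).\tag{17}$$

**Proof.** For the square loss take $J=J(q)=[0,1]$, $\delta=(\xi-q)/2$ and $\sigma=1$. The left side of (17) then equals $\frac12L(y,q)+\frac12L(y,\xi)$, and the other conditions are immediate.

For the relative-entropy loss take
$$J=\Big[\frac1{2T},1-\frac1{2T}\Big],\qquad J(q)=J\cap\Big[\frac q2,\frac{1+q}2\Big],\qquad\sigma^2=\frac y{q^2}+\frac{1-y}{(1-q)^2}.$$
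Let $\xi'$ be the point of $J$ nearest to $\xi$. Let $\delta$ be $\beta(\xi'-q)$, clipped to absolute value at most $\min\{q,1-q\}/8$. Then $q+\delta\in J(q)$. Since $\sigma\le1/\min\{q,1-q\}$, we have $\sigma\le2T$ and $\sigma|\delta|\le1/8$. For $z\in J(q)$, Jensen's inequality gives
$$|L'(y,z)|\le2\Big(\frac yq+\frac{1-y}{1-q}\Big)\le2\sigma .$$

We have $L(y,\xi')\le L(y,\xi)-\ln(1-\frac1{2T})\le L(y,\xi)+1/T$. So it suffices to prove (17) with $L(y,\xi')$ in place of $L(y,\xi)+1/T$. The difference of the two sides is then affine in $y$, and by symmetry we may take $y=1$. With $d=\delta/q\in[-1/8,1/8]$ and $\rho=\xi'/q$, we must show that
$$\ln(1+d)-d^2\ge\beta\ln\rho .$$

Suppose first that $d\ge\beta(\rho-1)$. For $x>-1$ we have $\ln(1+x)\le x-x^2/(2+2\max\{x,0\})$. Since $\beta\le1/8$, this gives
$$\beta\ln\rho\le\beta\ln(1+d/\beta)\le d-\frac{d^2}{2(\beta+\max\{d,0\})}\le d-2d^2\le\ln(1+d)-d^2 .$$

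Otherwise $\delta$ was clipped from above, so $\min\{q,1-q\}/8<\beta(\xi'-q)\le(1-q)/8$. The minimum is therefore $q$, and $d=1/8$. Since $\ln\rho\le\ln(2T)\le\lambda$, we get
$$\beta\ln\rho\le1/10<\ln(9/8)-1/64.\qquad\square$$

The final algorithm is shown in Fig. 3.

```
Number the nodes as in Proposition 1
Create r = λ/β independent stages, with κ = 1/(c_0 λ³)
For each trial t = 1, ..., T
    Receive P_t and ξ_t, and set q_{t,0} = 1/2
    For s = 1, ..., r
        give stage s the base prediction q = q_{t,s−1},
            the corrections δ(q, ξ_t(e)) and the interval J(q)
        let q_{t,s} be its prediction
    Predict ŷ_t = q_{t,r} and observe y_t
    Give each stage s the outcome y_t and the scale σ(y_t, q_{t,s−1})
```

Fig. 3. The algorithm for arbitrary decision dags.

We can now state the main result.

**Theorem 10.** *Let $G$ be any decision dag with $n$ nodes and $N$ prunings, and let $S$ be any sequence of length $T$ fixed in advance. Recall that $\lambda=O(\log(nT))$. After polynomial-time preprocessing, the algorithm $A$ of Fig.* 3 *has the following guarantees.*

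(a) *For the square loss, it takes expected time $O(|P_t|\lambda^5)$ in each trial $t$, and*
$$\mathbf E\,L_A(S)\le\min_RL_R(S)+O(\lambda^{11}\ln N).$$

(b) *For the relative-entropy loss, it takes expected time $O(|P_t|\lambda^6)$ in each trial $t$, and*
$$\mathbf E\,L_A(S)\le\min_RL_R(S)+O(\lambda^{12}\ln N).$$

**Proof.** The input sequence of stage $s$ is determined by $S$ and the thresholds of the earlier stages. By Lemma 9 and induction on $s$, all predictions lie in $J$ and this input satisfies the conditions of Lemma 7. Conditioned on the earlier stages, stage $s$ takes expected time $O(|P_t|\lambda^4)$ in trial $t$. Multiplying by $r$ gives the time bounds.

Fix a pruning $R$ of finite loss, and put
$$D_s=\mathbf E\sum_tL(y_t,q_{t,s})-L_R(S)-1 .$$
Apply Lemma 7 to stage $s$, conditioned on the earlier stages, with $\boldsymbol u$ concentrated on $R$. By the choice of $\kappa$, the coefficient of $V(R)$ is 1. The resulting bound is therefore the sum over $t$ of the left side of (17), taken at $q=q_{t,s-1}$ and $\xi=\xi_t(e_{R\cap P_t})$, plus $c_0^2\lambda^{11}k(R)$. Applying (17) and taking expectations gives
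$$D_s\le(1-\beta)D_{s-1}+c_0^2\lambda^{11}k(R).$$
We have $D_0\le T$ and $(1-\beta)^r\le\exp(-\lambda)\le1/T$. Hence
$$\mathbf E\,L_A(S)\le L_R(S)+2+c_0^2\lambda^{11}k(R)/\beta .$$
By Proposition 1, $k(R)\le2w\le2\log_2N$, which completes the proof. □

Since $w\le\log_2N$ and $\ln N\le w\ln n$, Proposition 2 shows that these loss bounds are optimal up to polylogarithmic factors on every dag, provided that $T\ge\log_2N$.

If $T$ is unknown, we restart the algorithm with the horizons $n,n^2,n^4,\dots$. The values of $\lambda$ grow geometrically, and the last one is $O(\log(nT))$. So Theorem 10 still holds, with larger constants.

## 8. Concluding remarks

We have shown that, up to polylogarithmic factors and in expectation on a fixed sequence, one can compete with the prunings of an arbitrary dag as quickly as with those of a tree. The algorithm never computes the weights of the prunings. It uses only two facts: an ideal has few switches in a suitable numbering, and a path leaves an ideal only once.

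Our analysis needs the input of each filter to be independent of its thresholds. We do not know whether the same bounds can be attained deterministically, or against a sequence that reacts to the predictions. We also do not know whether additional loss $O(\ln N)$, with no logarithmic factors, is possible in time nearly linear in the instance.
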